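# Errors-in-variables regression beyond the deconvolution rate: increasing curves under bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a covariate is contaminated by a sum of $p$ i.i.d. uniform errors, Delaigle and Meister (2011) estimate a $\beta$-smooth regression curve at the classical rate $n^{-2\beta/(2\beta+2p+1)}$. We determine how far this can be improved when the response error is an independent sum of $q$ uniforms. We assume that $\beta>1$, that the slope is bounded away from zero, and that the design density is bounded above and below on an interval. With both error laws known, the minimax rate is
$$(nL_n)^{-2\beta/(2\beta+\kappa)},\qquad \kappa=\min(2p+1,\;2q+1,\;p+q-1),$$
where $L_n=\log n$ if $|p-q|\in\{0,2\}$ and $L_n=1$ otherwise. The result extends to real $p,q\ge1$, for example to symmetric beta errors. The exponent $p+q-1$ comes from the edges of the error densities, and two covariate errors whose characteristic functions have the same modulus can give different minimax exponents. The rate $n^{-2\beta/(2\beta+p+q-1)}$ is attainable when only the positions and orders of the edges are known. If monotonicity is dropped and $q\ge2$, the classical rate cannot be improved.

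**Keywords:** bounded errors; deconvolution; Fourier-oscillating noise; minimax lower bound; monotone regression.

**AMS subject classification:** 62G08, 62G20.

## 1 Introduction

Convergence rates in errors-in-variables regression are usually read off from the decay of the characteristic function of the covariate error. Bounded errors, such as sums of uniforms, are regarded as awkward because this function has zeros. Delaigle and Meister (2011) showed that the zeros do no harm if the covariate has a finite left endpoint. They invert the convolution starting from that endpoint, and recover the classical rate without assuming a differentiable design density.

We show that bounded errors can give rates faster than the classical one. If the curve is increasing and the response error is bounded too, every point of the graph acts as an endpoint. The convolution can then be inverted using only observations near the boundary of the data cloud, where the variance is small. Section 2 turns this into an estimator, and Section 3 gives a version for unknown error densities. Section 4 states upper and lower bounds. For sums of uniforms and slopes bounded away from zero, they agree up to constants, logarithmic factors included. Proofs are in Section 5. The estimators serve to establish rates, and they use knowledge of the smoothness class.

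## 2 Errors-in-variables regression

We observe $n$ independent copies $(W_j,Y_j)$ of
$$W=X+\delta,\qquad Y=g(X)+\varepsilon. \tag{2.1}$$
Except in Section 3 and Theorem 4.2, the variables $X,\delta,\varepsilon$ are independent and the densities $f_\delta,f_\varepsilon$ are known.

### 2.1 Classical rates

Write $f^{\rm ft}$ for the Fourier transform of $f$. If $|f_\delta^{\rm ft}(t)|\asymp(1+|t|)^{-\alpha}$, the rate $n^{-2\beta/(2\beta+2\alpha+1)}$ for the squared error is due to Fan and Truong (1993). They proved it optimal over a class that leaves the conditional law of $\varepsilon$ unspecified. Delaigle and Meister (2011, Theorem 4.2) obtained the same rate under
$$|f_\delta^{\rm ft}(t)|\ge c\,|\sin(\pi t/\lambda)|^\nu(1+|t|)^{-\alpha}, \tag{2.2}$$
building on Groeneboom and Jongbloed (2003) and Delaigle, Fan and Carroll (2009). They need neither monotonicity nor the law of $\varepsilon$. For density estimation, Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021) studied when zeros make the rate slower than the classical one. Our question goes in the other direction.

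### 2.2 Errors with an edge

Fix $\beta>1$, $D\ge4$ and $0<b<1$, and put $m=\lceil\beta\rceil-1$. Let $\Theta$ consist of the pairs $\theta=(g,f_X)$ such that

- $f_X$ is a density on $[-1,1]$ with $1/D\le f_X\le D$;
- $|g|,\dots,|g^{(m)}|$ and the $(\beta-m)$-Hölder constant of $g^{(m)}$ are at most $D$ on $[-1,1]$;
- $g'\ge1/D$.

No smoothness of $f_X$ is assumed. We estimate $g(x_0)$ for $|x_0|\le b$.

A density $f$ has a *left edge of order $p$* at $e$ if it vanishes on $(-\infty,e)$ and $f(e+s)=s^{p-1}a(s)$ for $0<s\le r$, where $r>0$, $a\in C^\infty[0,r]$ and $a(0)>0$. Right edges are defined by reflection. A sum of $p$ independent uniforms has two edges of order $p$. Our upper bounds assume that
$$f_\delta\text{ has a left edge of order }p\ge1,\qquad f_\varepsilon\text{ has a right edge of order }q\ge1. \tag{2.3}$$
The relevant rate is
$$R_n(p,q)=(nL_n)^{-2\beta/(2\beta+\kappa)},\qquad \kappa=\min(2p+1,2q+1,p+q-1), \tag{2.4}$$
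with $L_n=\log n$ if $|p-q|\in\{0,2\}$ and $L_n=1$ otherwise.

When constructing estimators we subtract the edge positions from the data, so that $\delta\ge0\ge\varepsilon$ and both edges are at $0$. Each observation then lies below and to the right of the point $(X,g(X))$ that generated it. A preliminary estimator is
$$\tilde g(x)=\max\{Y_j:W_j\le x\}, \tag{2.5}$$
the free disposal hull of Deprins, Simar and Tulkens (1984).

The closest earlier results concern support boundaries. The density of $(W,Y)$ vanishes like the $(p+q-1)$th power of the distance to the graph. Given only this information, the rate for boundary estimation is $n^{-2\beta/((p+q)\beta+1)}$ on the squared scale (Härdle, Park and Tsybakov, 1995). This is polynomially slower than (2.4) whenever $p+q>2$. Genovese et al. (2012) recover a curve from the support of the data when the noise lives on a disc, without claiming optimal rates. Hall and Van Keilegom (2009) and Meister and Reiß (2013) exploit edges of $f_\varepsilon$ when $X$ is observed exactly. For a single endpoint, a logarithmic gain goes back to Woodroofe (1972), and Hall (1982) used an expansion of the density at the edge.

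Two other lines of work are related. Carpentier and Schlüter (2016) and Balabdaoui, Doss and Durot (2021) estimate a monotone $g$ by matching the laws of $X$ and $g(X)$, and we use a localised form of that idea. With unknown error laws, Schennach and Hu (2013) study identification in (2.1), and Capitao-Miniconi, Gassiat and Lehéricy (2023) obtain logarithmic rates for the support of a signal.

### 2.3 Estimation when the error densities are known

**Inversion at an edge.** Let $\lambda_p(s)=s^{p-1}1_{\{s>0\}}/\Gamma(p)$, so that $\lambda_p*\lambda_{p'}=\lambda_{p+p'}$. For $\varphi\in C_c^\infty(\mathbb R)$ and an integer $j>p$, the Weyl derivative is
$$\partial_+^p\varphi(w)=(-1)^j\int_0^\infty\lambda_{j-p}(s)\varphi^{(j)}(w+s)\,ds;$$
see Samko, Kilbas and Marichev (1993). It vanishes to the right of the support of $\varphi$, its Fourier transform has modulus $|t|^p|\varphi^{\rm ft}(t)|$, and it equals $(-1)^p\varphi^{(p)}$ for integer $p\ge0$. Moreover,
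$$\int_0^\infty\lambda_{p'}(s)\,\partial_+^p\varphi(x+s)\,ds=\partial_+^{p-p'}\varphi(x),\qquad 0<p'\le p. \tag{2.6}$$
We write $\partial_-^q$ for the mirror image of $\partial_+^q$.

On $(0,r)$ we have $f_\delta=c_\delta(\lambda_p+\lambda_p*\eta)$ with $c_\delta>0$ and $\eta$ bounded. To see this, expand $a$ to degree $j-1$. For $i\ge1$, the term $s^{p-1+i}$ is a multiple of $\lambda_p*\lambda_i$. The remainder $F$ has a bounded $j$th derivative and equals $\lambda_j*F^{(j)}=\lambda_p*(\lambda_{j-p}*F^{(j)})$.

The Volterra resolvent $\eta^\circ=\sum_{i\ge1}(-1)^i\eta^{*i}$ is bounded on $(0,r)$. Resolvents were used in one-sided deconvolution by van Es, Jongbloed and van Zuijlen (1998). Put
$$A_\delta\varphi(w)=c_\delta^{-1}\Big\{\partial_+^p\varphi(w)+\int_0^r\eta^\circ(s)\,\partial_+^p\varphi(w+s)\,ds\Big\}.$$
If $\varphi$ vanishes on $[x_1,\infty)$, so does $A_\delta\varphi$. Since $f_\delta+f_\delta*\eta^\circ=c_\delta\lambda_p$ on $(0,r)$, (2.6) and Young's inequality give
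$$EA_\delta\varphi(x+\delta)=\varphi(x)\ \text{ for }x\ge x_1-r,\qquad \|A_\delta\varphi\|_2\le C\|\partial_+^p\varphi\|_2. \tag{2.7}$$
The operator $A_\varepsilon$ is defined in the mirrored way. For a sum of uniforms, $A_\delta\varphi$ is a multiple of $\varphi^{(p)}$, which corresponds to the first term of the kernel in Example 1 of Delaigle and Meister (2011).

**Test functions.** Let $h=(nL_n)^{-1/(2\beta+\kappa)}$. Given a level $\bar z\in h\mathbb Z$, use the coordinates
$$u=(x-x_0)/h,\qquad v=(z-\bar z)/h.$$
Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Let $\psi_0$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. With $N=\lceil\max(p,q)\rceil+2$, put
$$\psi_k(u)=k^{-N}\chi\Big(\frac u{6D}\Big)\sin\frac{k\pi(u+6D)}{12D},\qquad k\ge1.$$
We use the family
$$\Phi=\begin{cases}\{\psi_k(u),\ v\psi_k(u):k\ge1\}&\text{if }q\ge p+2,\\ \{\psi_k(v),\ u\psi_k(v):k\ge1\}&\text{if }p\ge q+2,\\ \{\psi_k(u),\ \psi_k(v):k\ge0\}&\text{if }|p-q|<2.\end{cases} \tag{2.8}$$
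The three choices amount to regressing $g(X)$ on $X$, regressing $X$ on $g(X)$, and matching the two marginals.

With $M=20D^3$ and $\rho_0=r/(2D+2)$, the test functions are cut off at the radii in
$$\mathcal S=\begin{cases}\{\rho_0\}&\text{if }|p-q|>2,\\ \{2^jMh:j\ge0\}\cap(0,\rho_0]&\text{if }|p-q|\in\{0,2\},\\ \{Mh\}&\text{otherwise.}\end{cases}$$
Thus $\#\mathcal S\asymp L_n$. Let $\rho_*=\min\mathcal S$ and $\chi_\rho(x,z)=\chi((x-x_0)/\rho)\chi((z-\bar z)/\rho)$, and let $\omega$ be the average of $\chi_\rho$ over $\rho\in\mathcal S$.

For $\varphi\in\Phi$, the function $\varphi\chi_\rho$ is a product $\varphi_1(x)\varphi_2(z)$. Put
$$T_{\varphi,\rho}(w,y)=A_\delta\varphi_1(w)\,A_\varepsilon\varphi_2(y),$$
and let $T_\varphi$ be its average over $\rho\in\mathcal S$. This averaging produces the logarithmic gain.

Split the sample into $2l-1$ blocks of equal size, discarding any remainder, where $l=\lceil(2\beta+1)/(\beta-1)\rceil$. Let $\widehat S_{\varphi,\bar z}$ be the median of the block means of $T_\varphi(W_j,Y_j)$, as in Nemirovsky and Yudin (1983).

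**The estimator.** Write $\mu_\theta(F)=\int F(x,g(x))f_X(x)\,dx$. Call $(\theta,\bar z)\in\Theta\times h\mathbb Z$ a *candidate* if $|g(x_0)-\bar z|<h$ and $|\bar z-\tilde g(x_0)|\le2\rho_*/M$. Choose a candidate that minimises
$$\sum_{\varphi\in\Phi}\big|\widehat S_{\varphi,\bar z}-\mu_\theta(\omega\varphi)\big| \tag{2.9}$$
to within $h^\beta$, and let $\widehat g(x_0)$ be its value of $g(x_0)$. If there is no candidate, put $\widehat g(x_0)=0$. Searching a countable dense subset of $\Theta$ makes the choice measurable.

## 3 Estimation when the error densities are unknown

In this section the errors may depend on each other and on $X$. We assume that $\delta\ge0\ge\varepsilon$ after subtraction of known constants. We also assume that, given $X=x$, the pair $(\delta,-\varepsilon)$ has on $[0,r]^2$ the density
$$s^{p-1}t^{q-1}a_x(s,t),\qquad a_x(0,0)\ge1/D_1,\quad \|a_x\|_{C^m}\le D_1. \tag{3.10}$$
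Here $p,q\ge1$ are known. The functions $a_x$ are unknown and need only be measurable in $x$. Independent errors satisfying (2.3) are a special case.

Let $\|\cdot\|$ be the supremum norm on $[-1,1]$, and divide $[-1,1]$ into $4m^2$ equal intervals $J$. By Markov's inequality $\|\Delta'\|\le m^2\|\Delta\|$,
$$\text{each polynomial }\Delta\text{ of degree at most }m\text{ satisfies }|\Delta|\ge\|\Delta\|/2\text{ on some }J. \tag{3.11}$$
For each $J$, fix a smooth $B_J$ with values in $[0,1]$, supported in the interior of $J$ and equal to $1$ on its middle third.

Take $h=n^{-1/(2\beta+p+q-1)}$. For a polynomial $P$ of degree at most $m$, define
$$F_{P,J}(u,v)=(v-P(u))^{2m+1}\chi(v-P(u))B_J(u),$$
$$\widehat S_J(P)=\frac1{nh^{p+q}}\sum_{j=1}^n\big(\partial_{+,u}^{p+m}\partial_{-,v}^{q+m}F_{P,J}\big)\Big(\frac{W_j-x_0}h,\frac{Y_j}h\Big). \tag{3.12}$$
The zero of order $2m+1$ on the graph of $P$ removes the bias that the unknown $a_x$ would otherwise cause.

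Let $\ell$ be the affine function with $\ell(\pm1)=\tilde g(x_0\pm h)/h$. Let $\widehat P$ minimise $\max_J|\widehat S_J(P)|$ subject to $\|P-\ell\|\le1/\log n$. The estimator $\check g(x_0)$ is $h\widehat P(0)$ truncated to $[-D,D]$, or $0$ if $\ell$ is undefined.

## 4 Asymptotic properties

### 4.1 Upper bounds

**Theorem 4.1** (Known errors)**.** *Suppose that $X,\delta,\varepsilon$ are independent and that (2.3) holds. Then*
$$\sup_{|x_0|\le b}\ \sup_{\theta\in\Theta}E|\widehat g(x_0)-g(x_0)|^2=O\big(R_n(p,q)\big).$$

No condition is placed on the characteristic functions, or on the densities away from the two edges.

**Theorem 4.2** (Unknown errors)**.** *Uniformly over the error laws of Section 3 with given $p,q,r,D_1$,*
$$\sup_{|x_0|\le b}\ \sup_{\theta\in\Theta}E|\check g(x_0)-g(x_0)|^2=O\big(n^{-2\beta/(2\beta+p+q-1)}\big).$$

**Remark 1.** The rate in Theorem 4.2 equals $R_n(p,q)$ if $0<|p-q|<2$, and is within a logarithmic factor of it if $|p-q|\in\{0,2\}$. Whenever $q<p+2$, it is polynomially faster than the classical rate with $\alpha=p$, although that rate presumes a known $f_\delta$.

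### 4.2 Lower bounds

A lower bound must exclude singularities elsewhere in the error densities that carry more information than the edges. For $\alpha\ge1$, call a bounded density $f$ *$\alpha$-regular* if the following conditions hold.

1. It vanishes outside an open interval $I$ and is bounded away from zero on compact subsets of $I$. Each finite endpoint of $I$ is an edge of order at least $\alpha$.
2. It is infinitely differentiable in $I$ except at finitely many points. Near each such point $\xi$, we have $f(\xi+s)=a_0(s)+|s|^{\gamma-1}a_\pm(s)$ for $\pm s>0$, with $\gamma\ge\alpha$ and smooth $a_0,a_+,a_-$.
3. Outside a compact set, $|f^{(j)}|\le C_jf$ for every $j$.

Sums of $p$ independent uniforms of arbitrary widths are $p$-regular. So are the ${\rm Beta}(p,p)$ and ${\rm Gamma}(p)$ densities, for real $p\ge1$.

A *corner of orders $(p,q)$* is an edge of $f_\delta$ of order $p$ together with an edge of $f_\varepsilon$ of order $q$ on the opposite side. There are at most two corners.

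**Theorem 4.3.** *Suppose that $X,\delta,\varepsilon$ are independent, $f_\delta$ is $\alpha$-regular and $f_\varepsilon$ is $\alpha'$-regular. Put*
$$\kappa_0=\min\{2\min(\alpha,\alpha')+1,\ 2\max(\alpha,\alpha')-1\}.$$
*Let $R_n^*$ be the smallest of $n^{-2\beta/(2\beta+\kappa_0)}$ and the values $R_n(p,q)$ at the corners, if any. Then, for some $c>0$, all large $n$ and all $|x_0|\le b$,*
$$\inf_{\bar g}\sup_\Theta E|\bar g(x_0)-g(x_0)|^2\ge cR_n^*,\qquad \inf_{\bar g}\sup_\Theta E\int_{-b}^b|\bar g-g|^2\ge cR_n^*,$$
*where the infima are over all estimators.*

Combining the upper and lower bounds gives the main result.

**Corollary 4.4.** *Suppose that $X,\delta,\varepsilon$ are independent, (2.3) holds, $f_\delta$ is $p$-regular and $f_\varepsilon$ is $q$-regular. Then both minimax risks in Theorem 4.3 have exact order $R_n(p,q)$.*

**Example 1.** Let $\delta$ and $\varepsilon$ be sums of $p$ and $q$ uniforms. The table gives $\kappa$, with an asterisk where $n$ is replaced by $n\log n$.

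| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q=5$ | classical $2p+1$ |
|---|---|---|---|---|---|---|
| $p=1$ | 1* | 2 | 3* | 3 | 3 | 3 |
| $p=2$ | 2 | 3* | 4 | 5* | 5 | 5 |
| $p=3$ | 3* | 4 | 5* | 6 | 7* | 7 |
| $p=4$ | 3 | 5* | 6 | 7* | 8 | 9 |

On $\Theta$, the classical rate can therefore be improved by a power of $n$ if $q<p+2$, by a power of $\log n$ if $q=p+2$, and not at all if $q>p+2$. With one uniform error in each coordinate, the rate is $(n\log n)^{-2\beta/(2\beta+1)}$. This is faster than in normal regression with an exactly observed covariate.

**Example 2.** Let $U$ be uniform on $[-1,1]$ and $E_1,E_2$ standard exponential, all independent. Let $\varepsilon$ be a sum of two uniforms. The covariate errors $U+E_1+E_2-2$ and $U+E_1-E_2$ both have
$$|f_\delta^{\rm ft}(t)|=\frac{|\sin t|}{|t|(1+t^2)},$$
so (2.2) leads to $n^{-2\beta/(2\beta+7)}$ for both. For the first, the minimax rate on $\Theta$ is $n^{-2\beta/(2\beta+4)}$. The second is a Laplace–uniform convolution of the kind simulated by Delaigle and Meister (2011). It has no edge, and Theorem 4.3 rules out any rate faster than $n^{-2\beta/(2\beta+5)}$.

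The last result shows that the slope condition cannot simply be removed.

**Theorem 4.5.** *In the setting of Theorem 4.3, let $\alpha'\ge2$ and delete the condition $g'\ge1/D$ from $\Theta$. Then the minimax squared error at $x_0$ is at least $cn^{-2\beta/(2\beta+2\alpha+1)}$ for large $n$.*

## 5 Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $\theta$ or $x_0$.

**Lemma 5.1.** *Assume the error model of Section 3. Let $|x|\le(1+b)/2$ and $Q_x(\rho)=\{(w,y):w\le x+\rho,\ y\ge g(x)-\rho\}$.*

*(i) If $(W,Y)\in Q_x(\rho)$, then $|X-x|$, $\delta$ and $-\varepsilon$ are at most $(D+1)\rho$. If $(D+1)\rho\le r$, then $f_{W,Y}\le C\rho^{p+q-1}$ on $Q_x(\rho)$, and this set has probability at most $C\rho^{p+q+1}$.*

*(ii) We have $\tilde g(x)\le g(x)$, and $\Pr\{\tilde g(x)<g(x)-t\}\le\exp(-cnt^{p+q+1})$ for $0<t\le c$.*

**Proof:** In (i), $X\le W\le x+\rho$ and $g(X)\ge Y\ge g(x)-\rho$, so $x-D\rho\le X\le x+\rho$. The bounds on $\delta$ and $\varepsilon$ follow. Integrating (3.10) over these ranges gives the other two claims.

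In (ii), $W\le x$ implies $Y\le g(x)$. Put $t'=t/(2D+1)$. The event $\{x-2t'\le X\le x-t',\ \delta\le t',\ -\varepsilon\le t'\}$ has probability at least $ct^{p+q+1}$, and it implies $W\le x$ and $Y\ge g(x)-t$. ■

The next two lemmas use the notation of Section 2.3. The true parameter is $\theta_0$, with curve $g_0$, and
$$\mathcal Z=\{\bar z\in h\mathbb Z:|\bar z-g_0(x_0)|\le3\rho_*/M\}.$$

**Lemma 5.2.** *For $\bar z\in\mathcal Z$, the variable $N_{\bar z}=\sum_{\varphi\in\Phi}|\widehat S_{\varphi,\bar z}-\mu_{\theta_0}(\omega\varphi)|$ satisfies $(EN_{\bar z}^l)^{1/l}\le Ch^\beta$.*

**Proof:** We first check that $ET_{\varphi,\rho}(W,Y)=\mu_{\theta_0}(\varphi\chi_\rho)$. Condition on $X=x$ and put $z=g_0(x)$. If $x\ge x_0+\rho$ or $z\le\bar z-\rho$, both $T_{\varphi,\rho}(W,Y)$ and $(\varphi\chi_\rho)(x,z)$ vanish. Otherwise $|\bar z-g_0(x_0)|\le\rho$ gives $x\ge x_0-2D\rho$ and $z\le\bar z+(D+1)\rho$. As $\rho\le\rho_0$, (2.7) and its mirror image then apply to the two factors.

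For integers $1\le j\le\lceil\max(p,q)\rceil$, the $j$th derivative of $\psi_k((x-x_0)/h)\chi((x-x_0)/\rho)$ has squared $L_2$-norm at most $C(1+k)^{-4}h^{1-2j}$. Hölder's inequality in the Fourier domain extends this to real $j$ in the same range. By scaling, the derivatives of order $q$ of $\chi((z-\bar z)/\rho)$ and $v\chi((z-\bar z)/\rho)$ have squared norms $C\rho^{1-2q}$ and $Ch^{-2}\rho^{3-2q}$.

Hence $(1+k)^4\rho^{p+q-1}\|T_{\varphi,\rho}\|_2^2$ is at most
$$Ch^{1-2p}\rho^{p-q}\ \text{ for }\varphi=\psi_k(u),\qquad Ch^{-1-2p}\rho^{p-q+2}\ \text{ for }\varphi=v\psi_k(u).$$
The same bounds with $p$ and $q$ exchanged hold for $\psi_k(v)$ and $u\psi_k(v)$. For the chosen $\Phi$ and every $\rho\in\mathcal S$, each bound is at most $Ch^{-\kappa}$.

The function $T_{\varphi,\rho}$ vanishes outside $Q_{x_0}(2\rho)$. For $\rho\le\rho'$, Lemma 5.1(i) and the Cauchy–Schwarz inequality therefore give
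$$E|T_{\varphi,\rho}T_{\varphi,\rho'}|\le C\rho^{p+q-1}\|T_{\varphi,\rho}\|_2\|T_{\varphi,\rho'}\|_2\le C(1+k)^{-4}h^{-\kappa}(\rho/\rho')^{(p+q-1)/2}.$$
Summing over the dyadic radii yields
$$ET_\varphi^2\le C(1+k)^{-4}h^{-\kappa}/L_n=C(1+k)^{-4}nh^{2\beta}.$$

If the median deviates from $ET_\varphi$ by more than $t$, then so do $l$ block means. By Chebyshev's inequality, this has probability at most $C\{(1+k)^{-2}h^\beta/t\}^{2l}$. The deviation thus has $L_l$-norm at most $C(1+k)^{-2}h^\beta$, and Minkowski's inequality completes the proof. ■

**Lemma 5.3.** *Let $\bar z\in\mathcal Z$ and $\theta\in\Theta$ with $|g(x_0)-\bar z|<h$. Put $d=\sum_{\varphi\in\Phi}|\mu_\theta(\omega\varphi)-\mu_{\theta_0}(\omega\varphi)|$. Then*
$$\min\{|g(x_0)-g_0(x_0)|,\ h\}\le C(h^\beta+d).$$

**Proof:** Let $G(u)=\{g(x_0+hu)-\bar z\}/h$, define $G_0$ likewise, and let $P,P_0$ be their Taylor polynomials of degree $m$ at $0$. Both Taylor errors are $O(h^{\beta-1})$ on $[-1,1]$. The coefficients of $P$ are bounded, $1/(2D)\le P'\le2D$ on $[-1,1]$, and $P([-1,1])\subset[-3D,3D]$. Let $P^-$ be the inverse of $P$ on $P([-1,1])$, extended by $-1$ to the left and by $1$ to the right.

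Put $\tau=|g(x_0)-g_0(x_0)|/h$. We may assume that $\tau$ exceeds a large multiple of $h^{\beta-1}$. By (3.11) applied to $P_0-P$, there is a $J$ on which $|G_0-P|\ge\tau/4$. We treat the case $G_0-P\ge\tau/4$, the other being symmetric.

Let $B=B_J$ and $H(u)=\int_{-\infty}^uB$. In the three cases of (2.8), take respectively
$$F=(v-P(u))B(u),\qquad F=(P^-(v)-u)B(P^-(v)),\qquad F=H(P^-(v))-H(u).$$
We claim that
$$|\mu_\theta(F)-\mu_{\theta_0}(F)|\le Cd. \tag{5.13}$$

Each univariate function appearing in $F$, apart from the factors $u$ and $v$, has uniformly bounded derivatives of every order. After subtracting a multiple of $\psi_0$ in the third case, it is supported in $[-3D,3D]$. Expanding it in a sine series on $[-6D,6D]$ shows that $F$ is a combination of members of $\Phi$ with bounded coefficients. This proves (5.13) for $\omega F$.

To remove $\omega$, put $\zeta=\rho_*/(Mh)\ge1$, so that $|G(0)|,|G_0(0)|\le3\zeta$. The function $F$ vanishes if $u\ge1$ and $v\ge3D$, and also if $u\le-1$ and $v\le-3D$. On either graph, $F\ne0$ therefore implies $|u|\le6D^2\zeta$ and $|v|\le9D^3\zeta$, and there $\omega=1$. This proves (5.13). In the second case the same argument applies to $B\circ P^-$.

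Since $P^-$ is monotone and Lipschitz, $F(u,G(u))$ is $O(h^{\beta-1})$ for $|u|\le1$ and zero otherwise. Thus $|\mu_\theta(F)|\le Ch^\beta$. It remains to show that $\mu_{\theta_0}(F)\ge ch\min(\tau,1)$ or $d\ge ch$.

In the first case this is immediate from $f_X\ge1/D$.

In the second case, let $u'=P^-(G_0(u))$ and suppose that $B(u')>0$. Then $G_0(u')-G_0(u)=G_0(u')-P(u')\ge\tau/4$, so $u'-u\ge\tau/(4D)$. Since $\mu_\theta(B\circ P^-)\ge ch$, we get
$$\mu_{\theta_0}(F)\ge\frac\tau{4D}\,\mu_{\theta_0}(B\circ P^-)\ge\frac\tau{4D}(ch-Cd),$$
which gives the required alternative.

In the third case, $P^-(G_0(u))$ is nondecreasing, and it is at least $\min\{1,u+\tau/(8D)\}$ on $J$. So $F(u,G_0(u))$ is nonnegative on $J$ and to its left, and zero to its right. It is at least $c\min(\tau,1)$ on the left half of the middle third of $J$. Integration gives the claim. ■

**Proof of Theorem 4.1:** Let $\Omega$ be the event that
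$$|\tilde g(x_0)-g_0(x_0)|\le\rho_*/M\quad\text{and}\quad\max_{\bar z\in\mathcal Z}N_{\bar z}\le c_1h,$$
where $c_1$ is small. Either $\rho_*$ is constant, or $n\rho_*^{p+q+1}\asymp h^{2-2\beta}/L_n$, which grows like a power of $n$. Also $\#\mathcal Z\le C/h$. Lemmas 5.1(ii) and 5.2 give
$$\Pr(\Omega^c)\le Ch^{2\beta}+Ch^{-1+l(\beta-1)}\le Ch^{2\beta}.$$

On $\Omega$, all candidate levels lie in $\mathcal Z$, and $\theta_0$ with its nearest level $z_0$ is a candidate. The selected candidate $(\theta,\bar z)$ therefore satisfies $d\le N_{\bar z}+N_{z_0}+h^\beta$. For small $c_1$, Lemma 5.3 forces $|\widehat g(x_0)-g_0(x_0)|<h$. Hence $\bar z$ and $z_0$ are among the at most five levels in $\mathcal Z$ within $2h$ of $g_0(x_0)$.

Applying Lemma 5.3 again, the error on $\Omega$ is at most $C(h^\beta+\sum N_z)$, where the sum runs over these non-random levels. Off $\Omega$ the error is at most $2D$. By Lemma 5.2, the risk is $O(h^{2\beta})=O(R_n(p,q))$. ■

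**Proof of Theorem 4.2:** Let $G(u)=g(x_0+hu)/h$ and let $P_0$ be its Taylor polynomial of degree $m$ at $0$. Since $nh^{p+q+1}=h^{2-2\beta}$, Lemma 5.1(ii) shows that $\|P_0-\ell\|\le1/\log n$ outside an event of probability $O(h^{2\beta})$. We work on the complement of that event. There $P_0$ is admissible, and every admissible $P$ has $\|P-P_0\|\le2/\log n$.

For $\|P-P_0\|\le1$, the function summed in (3.12) is uniformly bounded and vanishes outside $Q_{x_0}(Ch)$. The same holds for its derivatives of any fixed order in the coefficients of $P$. By Lemma 5.1(i), $\widehat S_J(P)$ and these derivatives have variance at most $Ch^{1-p-q}/n=Ch^{2\beta}$. Write $S_J=E\widehat S_J$. Sobolev's inequality on this bounded convex subset of $\mathbb R^{m+1}$ gives $EN_*^2\le Ch^{2\beta}$, where
$$N_*=\max_J\sup_{\|P-P_0\|\le1}|\widehat S_J(P)-S_J(P)|.$$

To compute $S_J(P)$, condition on $X=x=x_0+hu$ and substitute $\delta=hs$, $\varepsilon=-ht$. Only bounded $u,s,t$ contribute. Expand $a_x(hs,ht)$ to degree $m-1$ and apply (2.6) in each variable. The conditional mean of a summand, including the factor $h^{-p-q}$, is
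$$\sum_{i+j<m}c_{ij}(x)h^{i+j}\,(-\partial_u)^{m-i}\partial_v^{m-j}F_{P,J}(u,G(u))+O(h^m)1_{\{|u|\le C\}},$$
where the $c_{ij}$ are bounded and $c_{00}(x)=\Gamma(p)\Gamma(q)a_x(0,0)$.

Let $P$ be admissible and put $e=G-P$. The term with $i=j=0$ is
$$c_{00}(x)(2m+1)!\,P'(u)^me(u)B_J(u)+O(e(u)^2)1_J(u),$$
and the other terms are $O(e(u)^2)1_J(u)$. As $m+1\ge\beta$, we obtain
$$S_J(P)=h\int_J\{\gamma(u)e(u)B_J(u)+O(e(u)^2)\}\,du+O(h^\beta),\qquad c\le\gamma\le C.$$

In particular, $\max_J|S_J(P_0)|\le Ch^\beta$. Since $\|P-P_0\|\le2/\log n$, (3.11) also gives
$$\max_J|S_J(P)|\ge ch\|P-P_0\|-Ch^\beta.$$
The definition of $\widehat P$ now yields $h\|\widehat P-P_0\|\le C(h^\beta+N_*)$. Since $hP_0(0)=g(x_0)$, the theorem follows. ■

**Proof of Theorem 4.3:** Assume first that $\alpha\le\alpha'$. Define $h$ by $h^{2\beta}=R_n^*$, and put $A=c_0h^\beta$ with $c_0$ small. The constants $c,C$ below do not depend on $c_0$.

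*Step 1: the alternatives.* Fix an integer $k$ larger than $\alpha'$ and all edge orders, and put $K=4^k$. For $0\le j<K$, let $\sigma_j=1$ or $-1$ according as the binary digit sum of $j$ is even or odd. Since $\sum_j\sigma_jz^j=\prod_{i=0}^{2k-1}(1-z^{2^i})$, we have Prouhet's identity
$$\sum_j\sigma_jQ(j)=0\quad\text{for all polynomials }Q\text{ of degree below }2k. \tag{5.14}$$

Let $\psi$ be smooth and supported in $(0,1)$, with $0\le\psi\le1=\psi(1/2)$. On each of a collection of disjoint blocks $[\xi,\xi+Kh)$ with $|\xi|\le(1+b)/2$, choose a sign $\pm$ and set
$$g(x)=x+A\sum_{j:\sigma_j=\pm1}\psi\Big(\frac{x-\xi}h-j\Big).$$
Elsewhere put $g(x)=x$. With $f_X=1/2$, all these pairs lie in $\Theta$ if $c_0$ is small.

Let $f_+$ and $f_-$ be the densities of $(W,Y)$ for two curves $g_\pm$ that differ in one block. We shall prove that
$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le CA^2\Big\{h^{2\alpha+1}+h^{2\alpha'-1}+\sum_{\rm corners}L_nh^{p+q-1}\Big\}, \tag{5.15}$$
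where $L_n$ is the factor belonging to the corner. We bound the integrand by either $(f_+-f_-)^2/f_+$ or $f_++f_-$. Translate both coordinates so that the block starts at $\xi=0$.

*Step 2: the difference of the densities.* We have $f_+-f_-=\Lambda(f_\delta,f_\varepsilon)$, where
$$\Lambda(F_1,F_2)=\frac12\sum_j\sigma_j\int_0^hF_1(w-x-jh)\big\{F_2(y-x-jh-A\psi(x/h))-F_2(y-x-jh)\big\}\,dx.$$
Only arguments within $h'=(K+1)h$ of $w$ and $y$ occur. By Fubini's theorem, $|\Lambda(F_1,F_2)|$ is at most $CA$ times the supremum of $|F_1|$ times the total variation of $F_2$ on these windows. By (5.14), $\Lambda$ vanishes on pairs of polynomials of degree below $k$.

Let $S_0(w)$ be the supremum of $f_\delta$ on its window, and $S_1(w)$ its uniform distance there from the polynomials of degree below $k$. Define $V_0(y)$ and $V_1(y)$ in the same way for $f_\varepsilon$, using total variation. For best approximations $Q_1,Q_2$,
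$$\Lambda(f_\delta,f_\varepsilon)=\Lambda(f_\delta-Q_1,f_\varepsilon)+\Lambda(Q_1,f_\varepsilon-Q_2).$$
Therefore
$$|f_+-f_-|(w,y)\le CA\{S_1(w)V_0(y)+S_0(w)V_1(y)\}. \tag{5.16}$$
The difference vanishes unless $w$ and $y$ are within $h'$ of the supports $I_\delta$ and $I_\varepsilon$. We consider only such points.

*Step 3: away from the corners.* Take $r<1/8$ so small that $[-4r,4r]$ lies in the translated design interval, the supports are longer than $4r$, and all edge expansions hold with positive $a$ on $[0,4r]$. Call a coordinate *low* if it is within $r$ of a finite left endpoint of its support, and *high* if it is within $r$ of a finite right endpoint. In this step we exclude the points with one low and one high coordinate.

For $f=f_\delta$ or $f_\varepsilon$, let $\bar f(w)=\int_{w-1}^{w+1}f$, which is integrable. If neither coordinate is high, consider $x\in[-r/2,-r/4]$. If neither is low, consider $x\in[r/4,r/2]$. For these $x$, both $w-x$ and $y-g_\pm(x)$ are at least $r/8$ inside their supports. Conditions 1 and 3 then give
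$$f_\pm(w,y)\ge c\bar f_\delta(w)\bar f_\varepsilon(y). \tag{5.17}$$

Let $d_\delta(w)$ be the distance from $w$ to the nearest edge or singular point of $f_\delta$, truncated at $1$, and define $d_\varepsilon$ likewise. Regularity and Taylor's theorem give
$$S_0\le C\bar f_\delta,\qquad S_1\le C\bar f_\delta\,h^k(h+d_\delta)^{\alpha-1-k},$$
$$V_0\le C\bar f_\varepsilon\,(h+h^{\alpha'-1}),\qquad V_1\le C\bar f_\varepsilon\,h^k(h+d_\varepsilon)^{\alpha'-1-k}.$$
Thus $\int S_1^2/\bar f_\delta\le Ch^{2\alpha-1}$ and $\int V_1^2/\bar f_\varepsilon\le Ch^{2\alpha'-1}$. By (5.16), (5.17) and $\alpha\ge1$, this region contributes at most
$$CA^2\{h^{2\alpha-1}(h^2+h^{2\alpha'-2})+h^{2\alpha'-1}\}\le CA^2(h^{2\alpha+1}+h^{2\alpha'-1}).$$

*Step 4: near a corner.* Consider a left edge $e_\delta$ of order $p$ and a right edge $e_\varepsilon$ of order $q$. We use only (5.16) and $|g_\pm(x)-x|\le A$, so the other corner follows by reflection. Put $s=w-e_\delta$, $t=e_\varepsilon-y$ and $d=s+t$, where $-h'\le s,t\le r$. Then
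$$f_\pm(w,y)=\frac12\int_{[-t-A,\,s]}f_\delta(e_\delta+s-x)\,f_\varepsilon(e_\varepsilon-t-g_\pm(x))\,dx. \tag{5.18}$$
If $d\ge8A$, restricting to $s-x\in[d/4,3d/4]$ gives $f_\pm\ge cd^{p+q-1}$. We distinguish three ranges of $d$.

(a) Let $d<8A$. The densities vanish for $d<-A$, and are at most $CA^{p+q-1}$ otherwise. The relevant area is $O(Ah)$. Since $p+q\ge2$ and $A\le h$, the contribution is at most $ChA^{p+q}\le CA^2h^{p+q-1}$.

(b) Let $8A\le d\le8h'$. In (5.18), the first factor is at most $Cd^{p-1}$. The variation of $f_\varepsilon$ within $2d$ of its edge is at most $Cd^{q-1}$. Hence $|f_+-f_-|\le CAd^{p+q-2}$, and the contribution is at most
$$CA^2h\int_{8A}^{8h'}z^{p+q-3}\,dz\le CA^2L_nh^{p+q-1}.$$
A logarithm arises here only when $p=q=1$.

(c) Let $d>8h'$. Put $\bar s=s+2h'$ and $\bar t=t+2h'$. These lie in $[h,1]$, and $d\asymp\bar s+\bar t$. The edge expansions give
$$S_0\le C\bar s^{\,p-1},\quad S_1\le Ch^k\bar s^{\,p-1-k},\quad V_0\le Ch\,\bar t^{\,q-2},\quad V_1\le Ch^k\bar t^{\,q-1-k}.$$
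Use $f_+\ge c\bar t^{\,p+q-1}$ for the first term of (5.16), and $f_+\ge c\bar s^{\,p+q-1}$ for the second. The contribution is at most
$$CA^2\Big\{h^{2p+1}\int_h^1\bar t^{\,q-p-3}\,d\bar t+h^{2q-1}\int_h^1\bar s^{\,p-q-1}\,d\bar s\Big\}\le CA^2\{h^{2p+1}+h^{2q-1}+L_nh^{p+q-1}\}.$$
The two integrals are logarithmic exactly when $q=p+2$ and $q=p$, respectively. Since $p\ge\alpha$ and $q\ge\alpha'$, (5.15) is proved.

*Step 5: conclusion.* By the choice of $h$, the right side of (5.15) is at most $Cc_0^2/n$. For the pointwise risk, use one block with $\xi=x_0-h/2$, so that $g_+(x_0)-g_-(x_0)=A$. For the integrated risk, place of order $1/h$ blocks in $[-b,b]$. Changing one sign changes the curve by $cA^2h$ in squared $L_2$-norm. For small $c_0$, the Hellinger forms of Le Cam's and Assouad's lemmas (Tsybakov, 2009, Theorems 2.2 and 2.12) give a lower bound of order $A^2\asymp R_n^*$ in each case.

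If $\alpha>\alpha'$, exchange the two coordinates. Let $Z$ be uniform on $[-1,1]$ and $X=\gamma(Z)$, where $\gamma$ is one of the curves of Step 1. Then $g=\gamma^{-1}$ and $f_X=g'/2$.

The map $\gamma$ preserves each cell of length $h$. So $g$ has the same form as $\gamma$, with $\psi$ replaced by a function $-\tilde\psi$. Since $A/h\to0$, the inverse function theorem shows that $\tilde\psi\to\psi$ with all derivatives. Hence $(g,f_X)\in\Theta$ for small $c_0$, and the separations keep their order. The definitions of a corner and of $R_n(p,q)$ are symmetric in the two errors, so the preceding argument applies. ■

**Proof of Corollary 4.4:** Theorem 4.1 gives both upper bounds. For the lower bounds, apply Theorem 4.3 with $\alpha=p$ and $\alpha'=q$, and note that $\kappa_0\ge\kappa$.

A second corner has orders $p'\ge p$ and $q'\ge q$, so its exponent is at least $\kappa$. If $(p',q')\ne(p,q)$ and this corner carries a logarithm, its exponent is $p'+q'-1>\kappa$. Hence $R_n^*\asymp R_n(p,q)$. ■

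**Proof of Theorem 4.5:** Translate $x_0$ to $0$, and take $f_X=1/2$ and $r,\psi,\sigma_j$ as in the proof of Theorem 4.3. Fix a smooth $g_0$ of small Hölder norm that vanishes near $0$. Require that, within each of $[-r/2,-r/4]$ and $[r/4,r/2]$, it equals a small constant $\eta>0$ on one subinterval and $-\eta$ on another.

Put $h=n^{-1/(2\beta+2\alpha+1)}$, $A=c_0h^\beta$ and
$$g_\pm(x)=g_0(x)+A\sum_{j:\sigma_j=\pm1}\psi(x/h+1/2-j).$$
Let $w,y$ be within $h'$ of the supports. One of the two intervals keeps $w-x$ at least $r/8$ inside $I_\delta$, and one of $y\pm\eta$ is at least $\eta/2$ inside $I_\varepsilon$. So (5.17) holds at all such points.

Since $\alpha'\ge2$, we have $|f_\varepsilon(y-a)-f_\varepsilon(y)|\le CA\bar f_\varepsilon(y)$ for $0\le a\le A$. As $g_0$ vanishes on the block, the factor involving $f_\varepsilon$ in $f_+-f_-$ does not depend on $j$. Thus (5.14) gives
$$|f_+-f_-|(w,y)\le CAh\,S_1(w)\bar f_\varepsilon(y).$$
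The squared Hellinger distance is at most $CA^2h^{2\alpha+1}=Cc_0^2/n$, and Le Cam's lemma completes the proof. ■
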